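# Sharp worst-case bounds for inexact alternating minimization under quadratic growth

Claude

*Autonomous unpublished manuscript*

## Abstract

When the subproblems of alternating minimization are solved approximately, one needs to know how much each error costs. For convex problems with quadratic coupling and quadratic growth constant $\mu$, Häusner, Rudzusika, Sjölund and Öktem (2026) bound the optimality gap by a discounted sum of the errors. In this paper, we determine the worst-case gap under the same assumptions up to absolute constants, for every $\mu>0$, every horizon $K$, every initial distance and every error sequence. For constant tolerances we find the worst-case limiting gap exactly. For errors of size $\Delta$ and $\mu\le2$ it lies between $8\Delta/\mu$ and $8\Delta/\mu+2\Delta$, whereas the earlier guarantee is at least $8\Delta/\mu^2$. We also give a necessary and sufficient condition on the errors for retaining the linear rate of the exact scheme. Finally, we show that the earlier bound and its PAC-Bayes version for learned solvers remain valid after multiplication by $\min\{1,e(2\mu+1/K)\}$.

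## 1 Introduction

We study the minimization of two-block objectives

$$F(x,z)=f(x)+\tfrac12\|Ax+Bz\|^2+g(z),\qquad (x,z)\in\mathcal X\times\mathcal Z. \tag{1}$$

The functions $f$ and $g$ are proper, convex and lower semi-continuous on the real Hilbert spaces $\mathcal X$ and $\mathcal Z$. The operators $A$ and $B$ are bounded and linear, with values in a third Hilbert space. The set $Z^*$ of minimizers is assumed nonempty, and $F^*$ is the optimal value.

Alternating minimization updates one block at a time. If the updates come from a truncated inner solver or a neural network, iteration $k$ misses the two block minima by a total amount $\Delta_k$. Häusner et al. (2026, Theorem 1) prove that, under quadratic growth with constant $\mu$, the optimality gap after $K$ iterations is at most

$$\Psi_K:=\rho_\alpha^K\Phi_0+\frac{1+\alpha}{\alpha}\sum_{k=1}^K\rho_\alpha^{K-k}\Delta_k,\qquad \rho_\alpha:=\frac{(1+\alpha)^2}{1+\mu(1+\alpha)}. \tag{2}$$

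Here $\Phi_0$ is an initial energy, and $\alpha>0$ is any number with $\rho_\alpha<1$. This condition forces $\alpha<\mu$, so (2) multiplies all errors by more than $1/\mu$. Our goal is to find the actual worst case under the same assumptions. We make the following contributions:

- In Section 3, we give an explicit, parameter-free expression that equals the worst-case gap up to absolute constants for all error sequences (Theorem 1). We also improve (2) by an explicit factor for every $\alpha$ (Proposition 1).
- We compute the worst-case limiting gap for constant tolerances exactly, for every $\mu>0$ (Theorem 2). We then obtain sharp results for geometric, polynomial, bounded and zero errors (Corollary 1).
- In Section 4, we transfer the improvements to the expected gap and to the generalization bound of the learned scheme (Corollary 2).

## 2 Related work

### 2.1 Exact methods

**Alternating minimization.** Beck (2015) proves sublinear rates for convex problems, and Both (2019) proves linear rates under quadratic functional growth. For the objective (1), the scheme can be read as a forward-backward method (Chambolle and Pock, 2015). Gradient methods under quadratic growth are analyzed by Necoara et al. (2019).

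**Tight rates.** Taylor et al. (2017) determine the worst case of the proximal point method on convex functions. Their extremal functions are one-dimensional and piecewise linear, as are those in our Theorem 2. Cortild and Ketels (2026) find the exact contraction factor of the proximal gradient method under a Polyak–Łojasiewicz inequality. Siegel and Wojtowytsch (2023) obtain slow gradient flows from functionals that act pointwise on an $L^2$ space. Our lower bounds use a pointwise construction as well, with an $L^1$ norm in place of their quadratic.

### 2.2 Inexact optimization

**Error accumulation.** The closest work is that of Häusner et al. (2026), whose setting we adopt. Discounted sums of square roots of errors appear in the upper bounds of Schmidt et al. (2011) for strongly convex problems. Pătraşcu and Irofti (2021) and Liao et al. (2024) bound the distance of inexact proximal point iterates to the solution set under growth conditions. Our distance recursion is of the same kind. Tappenden et al. (2016) allow additive objective errors in randomized coordinate descent, and under strong convexity their attainable accuracy already scales with the first power of the inverse modulus. Barré et al. (2020) compute worst cases of inexact proximal methods by semidefinite programming.

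**Last iterates.** Our upper bounds use a comparison point that moves from a minimizer towards the iterates. This idea is due to Zamani and Glineur (2025), and Cai and Diakonikolas (2024) apply it with inexact proximal steps. Liu and Hu (2026) prove a last-iterate bound for perturbed Douglas–Rachford splitting that is attained when only one error is nonzero. Under quadratic growth, we know of no earlier matching bounds for arbitrary error sequences, and of no exact value for the limiting gap.

## 3 Inexact scheme

A *run* with tolerances $\xi_k,\zeta_k\ge0$ is a finite or infinite sequence $(x^k,z^k)_{k\ge0}$ in the domain of $F$ such that, for $k\ge1$,

$$F(x^k,z^{k-1})\le\inf_xF(x,z^{k-1})+\xi_k,\qquad F(x^k,z^k)\le\inf_zF(x^k,z)+\zeta_k. \tag{3}$$

In particular, the tolerances may be the actual errors. We write

$$\Delta_k:=\xi_k+\zeta_k,\qquad G_k:=F(x^k,z^k)-F^*,\qquad d_k:=\inf_{(x^*,z^*)\in Z^*}\|B(z^k-z^*)\|.$$

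The initial energy in (2) is $\Phi_0=G_0+d_0^2/(2(1+\alpha))$.

Our upper bounds rest on a statement about a single block update. It gives the price, in objective value, of moving a comparison point to within a prescribed distance of the new iterate.

**Lemma 1.** *Let $(x,z)$ and $(x',z')$ lie in the domain of $F$, and let $r,r',v\ge0$. Suppose that $F(x,z)\le\inf F(x,\cdot)+v^2/2$ and $\|A(x-x')\|\le r$. Then there is a point $z''$ with*

$$\|B(z-z'')\|\le r',\qquad F(x',z'')\le F(x',z')+\tfrac12(r+v-r')^2.$$

*If $r'=0$, one may take $z''=z$. The same holds with the blocks exchanged.*

From now on, all runs satisfy the growth assumption of Häusner et al. (2026).

**Assumption 1 (Quadratic growth).** For a fixed $\mu>0$, every iterate satisfies $\frac\mu2d_k^2\le G_k$.

Given $\mu$, a number $D\ge0$ and a sequence $(\Delta_k)$, let $W_K$ be the supremum of $G_K$ over all problems (1) and all runs with $d_0\le D$ and combined tolerances $\Delta_k$. Set

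$$\rho:=\frac1{1+\mu},\qquad J:=\min\{K,\lceil1/\mu\rceil\},$$

$$S_K:=\rho^{(K-1)/2}D+\sum_{k=1}^K\rho^{(K-k)/2}\sqrt{\Delta_k},\qquad L_K:=\sum_{j=1}^{J-1}\Bigl(\frac1j\sum_{k=K-j+1}^K\sqrt{\Delta_k}\Bigr)^2.$$

The term $S_K$ collects the whole history of the run. The term $L_K$ involves only the last $J-1$ errors.

**Theorem 1 (Worst-case gap of the inexact scheme).** *For all $\mu>0$, $K\ge1$, $D\ge0$ and $\Delta_1,\dots,\Delta_K\ge0$,*

$$\max\Bigl\{\frac{S_K^2}{4J},\frac{L_K}8\Bigr\}\le W_K\le4e\,\frac{S_K^2}J+2L_K. \tag{4}$$

*In particular,*

$$\frac1{12}\Bigl(\frac{S_K^2}J+L_K\Bigr)\le W_K\le11\Bigl(\frac{S_K^2}J+L_K\Bigr).$$

*The lower bounds already hold in dimension at most $2K+1$, with exact $z$-updates.*

*Remark 1.* Let $D=0$, and let the only error be $\Delta_{K-j+1}=\Delta$. Then $W_K$ is of order $\rho^{j-1}\Delta/\min\{j,J\}$. An error is thus forgotten at a harmonic rate for about $1/\mu$ iterations and at a geometric rate afterwards. The bound (2) charges at least $\rho^{j-1}\Delta/\mu$. For $\mu\le1$ and $j\ge1/\mu$, this is too large by a factor of order at least $\mu^{-2}$.

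The same analysis gives a bound that is never larger than (2), with no loss in absolute constants.

**Proposition 1.** *For every $\alpha>0$ with $\rho_\alpha<1$, every run satisfies $G_K\le\kappa\,\Psi_K$, where*

$$\kappa:=\min_{1\le j\le K}\frac{\alpha+1/(2j-1)}{(1+\alpha)\rho_\alpha^{j-1}}\le\min\{1,\ e(2\mu+1/K)\}.$$

*Moreover, if $\Delta_k\equiv\Delta$, then $\lim_K\Psi_K\ge8\Delta/\mu^2$ for every such $\alpha$.*

A solver of fixed accuracy leads to a plateau in the gap. The next theorem gives the worst-case height of this plateau. We write $s_+:=\max\{s,0\}$.

**Theorem 2 (Exact limiting gap).** *Let $\xi_k\equiv\xi$ and $\zeta_k\equiv\zeta$ with $\xi+\zeta>0$, and put $u=\sqrt{2\xi}$, $v=\sqrt{2\zeta}$. Let $R$ be the unique positive solution of*

$$\mu R^2+(R-v)_+^2=(R+u)^2+v^2, \tag{5}$$

*and let $\Gamma:=\mu R^2/2$. For all $D,\eta>0$ there is $K_0$ such that every run with $d_0\le D$, on any problem (1), satisfies $G_K\le\Gamma+\eta$ for $K\ge K_0$. Conversely, there is a run with $\mathcal X=\mathcal Z=\mathbb R$ for which $d_k=R$ and $G_k=\Gamma$ for all $k$.*

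*If $\mu\le2$, then with $\sigma=u+v$,*

$$\Gamma=\xi+\frac\sigma\mu\Bigl(\sigma+\sqrt{\sigma^2+2\mu\xi}\Bigr). \tag{6}$$

We can now give sharp versions of the three regimes in Häusner et al. (2026, Corollary 1), together with the error-free case.

**Corollary 1.** *Fix $\mu>0$ and $D>0$.*

**i.** *Geometric decay. We have $W_K=O(\rho^K)$ if and only if $\sum_k\sqrt{\Delta_k/\rho^k}<\infty$. If $\Delta_k=Cq^k$ with $C>0$ and $0<q<1$, then $W_K$ is $\Theta(\rho^K)$ for $q<\rho$, $\Theta(K^2\rho^K)$ for $q=\rho$, and $\Theta(q^K)$ for $q>\rho$.*

**ii.** *Polynomial decay. Let $\xi_k=\xi k^{-p}$ and $\zeta_k=\zeta k^{-p}$, with $p>0$ and $\xi+\zeta>0$. The supremum of $G_K$ over all runs with these tolerances and $d_0\le D$ is $(\Gamma+o(1))K^{-p}$.*

**iii.** *Eventually bounded errors. Let $\mu\le2$ and $\Delta>0$. If $\Delta_k\le\Delta$ for all large $k$, then $\limsup_KG_K\le8\Delta/\mu+2\Delta$. Some run with $\Delta_k\equiv\Delta$ has $G_K\ge8\Delta/\mu$ for all $K$.*

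**iv.** *No errors. If $\Delta_k\equiv0$, $\mu\le1$ and $K\ge1+1/\mu$, then*

$$1\le\frac{W_K}{\frac e4\sqrt{1+\mu}\,\log(1+\mu)\,\rho^KD^2}\le e^{\mu^2/2}.$$

*Remark 2.* Once a single error $\Delta_k$ is positive, (2) cannot give the rate $O(\rho^K)$ of case i, even if $\alpha$ depends on $K$. Indeed, $\rho_\alpha\ge(1+\alpha)\rho$, and so $\Psi_K\ge(K-k+1)\rho^{K-k}\Delta_k$.

## 4 Learned scheme

In the learned scheme of Häusner et al. (2026), the objective depends on a random instance $y$, and the updates are computed by networks. As they do, we assume that Assumption 1 holds with one constant $\mu$ for all instances and network weights. The initial distance $d_0$, the gap $G_K$ and the actual errors $\Delta_k$ are then random variables.

Their generalization bound (Theorem 2 of that paper) has the following hypotheses:

- The errors lie in $[0,M]$ for all instances and weights, and $\hat\Delta_k$ is the mean of $\Delta_k$ over $n$ i.i.d. training instances.
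- The horizon, the parameter $\alpha$, a Gaussian random-walk prior on the weights, a level $\beta\in(0,1)$ and an integer $I\ge0$ are fixed before training. We put $C=\log((2I+1)/\beta)$.
- The posterior $\mathbb Q$ is the random walk with the trained mean increments, and $\mathrm{KL}$ is its divergence from the prior.

Their proof shows that with probability at least $1-\beta$, if $\frac{2(1-\rho_\alpha)}M\sqrt{2n(\mathrm{KL}+C)}\in[2^{-I},2^I]$, then

$$\mathbb E_{\mathbb Q}\mathbb E_y\Psi_K\le\mathcal B:=\rho_\alpha^K\mathbb E_y\Phi_0+\frac{1+\alpha}\alpha\Bigl(\sum_{k=1}^K\rho_\alpha^{K-k}\mathbb E_{\mathbb Q}\hat\Delta_k+\frac{3M}{4(1-\rho_\alpha)}\sqrt{\frac{\mathrm{KL}+C}n}\Bigr). \tag{7}$$

They conclude that the expected gap is at most $\mathcal B$.

**Corollary 2.** *The upper bound in (4) holds for $\mathbb E\,G_K$ when $D^2$ is replaced by $\mathbb E\,d_0^2$ and $\Delta_k$ by $\mathbb E\,\Delta_k$. Moreover, whenever (7) holds,*

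$$\mathbb E_{\mathbb Q}\mathbb E_yG_K\le\kappa\,\mathcal B\le\min\{1,\ e(2\mu+1/K)\}\,\mathcal B.$$

No retraining is needed. For the plug-in values reported for robust matrix completion ($\mu=0.564$, $\alpha=0.14$, $K=8$), the choice $j=3$ gives $\kappa<0.48$. This lowers the reported value $3.13$ to about $1.5$, which still exceeds the reported initial energy $0.93$. The gain is larger for small $\mu$ and long horizons.

## 5 Discussion & Conclusion

**Limitations and future work.** We have not optimized the absolute constants in Theorem 1. Its lower bounds use a dimension that grows with $K$, and the worst case in a fixed dimension may be smaller. They refer to Assumption 1, which constrains only the iterates. The same runs also occur on objectives that have quadratic growth in $z$ at every point, with the constant $\log(1+\mu)=\mu-O(\mu^2)$ (Appendix B.3). Corollary 2 improves only the optimization part of the generalization bound and leaves its statistical part unchanged.

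**Conclusion.** Under quadratic growth, the worst-case gap of inexact alternating minimization is $S_K^2/J+L_K$ up to absolute constants. For constant tolerances, the worst-case limiting gap is exactly $\Gamma$. For small $\mu$, a subproblem accuracy of order $\mu\varepsilon$ is therefore necessary and sufficient to guarantee a limiting gap $\varepsilon$, where the earlier bound asks for order $\mu^2\varepsilon$.

## A Preliminaries

### A.1 Notation and basic facts

Throughout the proofs, $u_k=\sqrt{2\xi_k}$, $v_k=\sqrt{2\zeta_k}$ and $\tau=\sqrt\rho$. Thus $u_k+v_k\le2\sqrt{\Delta_k}$. We write $|\cdot|$ for the Euclidean norm.

- Since $J-1<1/\mu$, we have $\rho^{1-J}\le e$.
- For $v,s\ge0$, define
$$h_v(s):=\inf_{0<t\le1}\Bigl(\frac{v^2}{2t}-\frac{1-t}2s^2\Bigr)=\frac{v^2}2-\frac{(s-v)_+^2}2=vs-\frac{s^2}2+\frac{(v-s)_+^2}2.$$
This function is continuous and nonincreasing in $s$.
- Hardy's inequality (Hardy et al., 1952, Theorem 326) states that $\sum_{j\le n}\bigl(\frac1j\sum_{i\le j}b_i\bigr)^2\le4\sum_{i\le n}b_i^2$ for $b_i\ge0$.
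- For $a\in[0,\infty)^n$, let $\bar a_1\le\dots\le\bar a_n$ be the slopes of the greatest convex minorant of the points $(i,a_1+\dots+a_i)$, $0\le i\le n$. This is the isotonic regression of $a$. The contact points split $\{1,\dots,n\}$ into blocks, and on each block $\bar a$ equals the mean of $a$. Hence $\bar a\ge0$ and $\langle a,\bar a\rangle=|\bar a|^2$. Since the minorant has the same endpoints as the partial sums, $\sum_{i\ge j}\bar a_i\ge\sum_{i\ge j}a_i$ for every $j$.

### A.2 Auxiliary inequalities for a block update

**Lemma 2.** *Let $(x,z)$ and $(x',z')$ lie in the domain of $F$, with $F(x,z)\le\inf F(x,\cdot)+v^2/2$ for some $v\ge0$. Put $s=\|B(z-z')\|$ and $z_\lambda=z'+\lambda(z-z')$ for $\lambda\in[0,1]$. Then*

$$F(x',z_\lambda)-F(x',z')\le\lambda\bigl[-\langle A(x-x'),B(z-z')\rangle+h_v(s)\bigr]-\tfrac{\lambda(1-\lambda)}2s^2. \tag{8}$$

*The same holds with the blocks exchanged. Furthermore, for all $r,v,s\ge0$ and $\lambda\in[0,1]$,*

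$$\lambda\bigl[rs+h_v(s)\bigr]-\tfrac{\lambda(1-\lambda)}2s^2\le\tfrac12\bigl(r+v-(1-\lambda)s\bigr)^2. \tag{9}$$

*Proof.* By convexity of $g$ and expansion of the square, every $\hat x$ in the domain of $f$ satisfies

$$F(\hat x,z_\lambda)\le(1-\lambda)F(\hat x,z')+\lambda F(\hat x,z)-\tfrac{\lambda(1-\lambda)}2s^2. \tag{10}$$

Take $\hat x=x$ and $\lambda=1-t$ with $0<t\le1$. The left side is at least $F(x,z)-v^2/2$. Rearranging, dividing by $t$ and taking the infimum over $t$ gives $F(x,z)-F(x,z')\le h_v(s)$. By (1),

$$F(x',z)-F(x',z')=F(x,z)-F(x,z')-\langle A(x-x'),B(z-z')\rangle.$$

Inserting these two facts into (10) with $\hat x=x'$ proves (8).

By the last expression for $h_v$, the left side of (9) equals

$$\tfrac12\bigl(r+v-(1-\lambda)s\bigr)^2-\tfrac12(r+v-s)^2+\tfrac\lambda2(v-s)_+^2.$$

Since $r\ge0$, we have $(v-s)_+\le|r+v-s|$, and (9) follows. ∎

## B Analysis of the inexact scheme

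### B.1 Proof of Lemma 1

Let $s=\|B(z-z')\|$. If $r'>0$ and $s\le r'$, take $z''=z'$. Otherwise choose $\lambda\in[0,1]$ with $(1-\lambda)s=r'$, using $\lambda=1$ when $r'=0$, and take $z''=z_\lambda$. The inner product term in (8) is at most $rs$, so (9) gives the claim. ∎

Below we refer to this as *passing from radius $r$ to radius $r'$ at cost $\frac12(r+v-r')^2$*.

### B.2 Proof of Theorem 1: upper bound

The proof has three steps. We first bound the distances. We then carry a comparison point from a minimizer to the last iterate over a final window of iterations. Finally, we choose the window and the radii.

**Step 1: Distance recursion.** Let $(x^*,z^*)\in Z^*$. Lemma 1 for the $x$-update, with $r'=0$, gives

$$F(x^k,z^*)\le F^*+\tfrac12\bigl(\|B(z^{k-1}-z^*)\|+u_k\bigr)^2.$$

Inequality (8) with $(x',z')=(x^k,z^*)$ and $\lambda=1$ gives $F(x^k,z^k)\le F(x^k,z^*)+h_{v_k}(d_k)$, because $h_{v_k}$ is nonincreasing. Taking the infimum over $Z^*$, we obtain

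$$G_k\le\tfrac12(d_{k-1}+u_k)^2+h_{v_k}(d_k). \tag{11}$$

By Assumption 1,

$$\mu d_k^2+(d_k-v_k)_+^2\le(d_{k-1}+u_k)^2+v_k^2. \tag{12}$$

The triangle inequality in $\mathbb R^2$ now yields

$$\sqrt{1+\mu}\,d_k\le\bigl|(\sqrt\mu\,d_k,(d_k-v_k)_+)\bigr|+v_k\le d_{k-1}+|(u_k,v_k)|+v_k,$$

and hence

$$d_k\le\tau\bigl(d_{k-1}+\sqrt{8\Delta_k}\bigr). \tag{13}$$

**Step 2: The final window.** Fix $0\le m<K$ and let $N=2(K-m)-1$. List the block updates after iteration $m$ in reverse order, omitting the very last one, and put

$$(\epsilon_1,\dots,\epsilon_N)=(u_K,v_{K-1},u_{K-1},\dots,v_{m+1},u_{m+1}).$$

Let $P_i=\epsilon_1+\dots+\epsilon_i$ for $0\le i<N$, and let $P_N=\epsilon_1+\dots+\epsilon_N+d_m$. We claim that, for $c\in\mathbb R^N$,

$$c_1+\dots+c_i\ge P_i\ \text{ for all }i\quad\Longrightarrow\quad G_K\le\zeta_K+\tfrac12|c|^2. \tag{14}$$

Define $r_i=\sum_{l\le i}(c_l-\epsilon_l)$. Then $r_0=0$, $r_i\ge0$, $r_N\ge d_m$ and $r_i+\epsilon_i-r_{i-1}=c_i$. By increasing $c_N$ slightly and passing to the limit afterwards, we may assume that some minimizer satisfies $\|B(z^m-z^*)\|\le r_N$.

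Start with this minimizer as the comparison point. Apply Lemma 1 to the $N$ updates in chronological order, $i=N,\dots,1$, passing from radius $r_i$ to radius $r_{i-1}$. Each application costs $c_i^2/2$, and the distance bound in its conclusion is the hypothesis of the next application. Since $r_0=0$, the final comparison point has the form $(x^K,z')$, and

$$F(x^K,z')\le F^*+\tfrac12|c|^2.$$

By (3), $F(x^K,z^K)\le F(x^K,z')+\zeta_K$. This proves (14).

**Step 3: Choice of the window and radii.** Take $m=K-J$, so that $N=2J-1$. Put $p_l=P_l-P_{l-1}\ge0$ and $c_i=\sum_{l\ge i}p_l/l$. Then $\sum_{i\le j}c_i=\sum_lp_l\min\{j,l\}/l\ge P_j$, so (14) applies. Moreover,

$$|c|^2=\sum_{l,l'}\frac{p_lp_{l'}}{\max\{l,l'\}}=\sum_{l=1}^N\frac{P_l^2-P_{l-1}^2}l=\sum_{l=1}^{N-1}\frac{P_l^2}{l(l+1)}+\frac{P_N^2}N.$$

Let $T_j=\sum_{k=K-j+1}^K\sqrt{\Delta_k}$. For $J\ge2$, we group the terms of $\zeta_K+\frac12|c|^2$ as follows.

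- The term $l=1$ and $\zeta_K$ together contribute $\xi_K/2+\zeta_K\le T_1^2$.
- For $2\le j<J$, we have $P_{2j-2}\le P_{2j-1}\le2T_j$. These two terms contribute at most $T_j^2/(j(j-1))\le2T_j^2/j^2$.
- We have $P_{N-1}\le P_N\le d_m+2T_J$. These two terms have total weight $1/(4(J-1))\le1/(2J)$.

Therefore

$$G_K\le2L_K+\frac{(d_m+2T_J)^2}{2J}.$$

This also holds for $J=1$, where (14) reads $G_K\le\zeta_K+\frac12(d_m+u_K)^2$.

Iterating (13) gives

$$\tau^{J-1}d_m\le\tau^{K-1}D+\sqrt8\sum_{k\le m}\tau^{K-k}\sqrt{\Delta_k}.$$

Also $\tau^{J-1}T_J\le\sum_{k>m}\tau^{K-k}\sqrt{\Delta_k}$. Hence $(d_m+2T_J)^2\le8\rho^{1-J}S_K^2\le8eS_K^2$, which proves the upper bound in (4). ∎

### B.3 Proof of Theorem 1: lower bound

We use weighted $L^1$ problems. In the first construction, exact updates move forward along a curve and errors move backward along it. In the second, the errors switch on additional coordinates as the horizon approaches.

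**Step 1: A family of problems.** For a finite measure $\nu$, let $\mathcal X=\mathcal Z=L^2(\nu)$ and

$$F(x,z)=\tfrac12\|x-z\|^2+\int|z|\,d\nu. \tag{15}$$

The unique minimizer is the origin, so $d_k=\|z^k\|$. The error of the $x$-update is $\frac12\|x^k-z^{k-1}\|^2$. We always take $x^k\ge0$ and the exact update $z^k=(x^k-1)_+$. A pointwise computation then gives

$$G_k=\tfrac12\|x^k\|^2-\tfrac12\|z^k\|^2\qquad(k\ge1). \tag{16}$$

The point $x^0$ does not enter (3). We set $x^0=(1+\sqrt\mu)z^0$, so that Assumption 1 holds at $k=0$.

Restricting both blocks to the span of the iterates changes neither the block minima nor the minimizer. This span has dimension at most $2K+1$.

**Step 2: An invariant curve.** Let $\omega=\frac12\log(1+\mu)$, so that $\tau=e^{-\omega}$. For a scale $\gamma>0$, consider the following measure on $\mathbb R$, where $\delta_s$ is a unit point mass:

$$\nu=\gamma^2\bigl(4\omega^3e^{-2\omega s}\mathbf 1_{s<0}\,ds+\omega^2\delta_0+\omega^2\delta_{1/\omega}\bigr).$$

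Define $w_t(s)=(s-t)_+$. Only finitely many values of $t$ will occur in a run. Discarding the mass to the left of the smallest one makes $\nu$ finite and does not affect the run.

We have $(w_t-1)_+=w_{t+1}$, and direct integration gives

$$\|w_t\|=\gamma e^{-\omega t}\quad(t\le0),\qquad\|w_t\|=\gamma(1-\omega t)\quad(0\le t\le1/\omega). \tag{17}$$

Also $\nu((t,\infty))=2\gamma^2\omega^2e^{-2\omega t}$ for $t<0$. Since $w_{t'}-w_t=\int_{t'}^t\mathbf 1_{(s,\infty)}\,ds$, it follows that for $t'\le t\le0$,

$$\|w_{t'}-w_t\|\le\int_{t'}^t\sqrt2\,\gamma\omega e^{-\omega s}\,ds=\sqrt2\bigl(\|w_{t'}\|-\|w_t\|\bigr). \tag{18}$$

**Step 3: The term $S_K$.** Note that $S_1=D+\sqrt{\Delta_1}$ and $S_k=\tau S_{k-1}+\sqrt{\Delta_k}$. Choose $\gamma$ no larger than any positive number among $D,\tau S_1,\dots,\tau S_K$. For $y\ge\gamma$, let $w[y]$ be the point $w_t$ with $t\le0$ and norm $y$, and let $w[0]=0$. Set

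$$z^0=w[D],\qquad x^k=w[S_k],\qquad z^k=w[\tau S_k].$$

By (17), $z^k=(x^k-1)_+$. By (18), $\|x^k-z^{k-1}\|\le\sqrt{2\Delta_k}$; this bound is immediate if $z^{k-1}=0$. By (16),

$$G_k=\tfrac{1-\rho}2S_k^2=\tfrac\mu2d_k^2.$$

The run is therefore admissible. If $J=\lceil1/\mu\rceil$, then $1-\rho=1/(1+1/\mu)\ge1/(2J)$, and so $W_K\ge S_K^2/(4J)$.

**Step 4: The term $L_K$, and short horizons.** Let $n$ be an integer with $1\le n\le\min\{K,1/\mu\}$, and let $m=K-n$. Put $a_i=\sqrt{2\Delta_{m+i}}$ for $1\le i\le n$. If $m=0$, add $D$ to $a_1$.

With $\bar a$ as in Appendix A.1, define a measure on $\{1,\dots,n\}$ by $\nu(\{1,\dots,i\})=\bar a_i^2/4$. Let $\theta_i=2a_i/\bar a_i$. If $\bar a_i=0$, then $a_i=0$, and we set $\theta_i=0$. Summing over the blocks shows that $\sum_i\theta_i\le2n$.

The run stays at the origin up to iteration $m$ and then follows

$$x^{m+i}=z^{m+i-1}+\theta_i\mathbf 1_{\{1,\dots,i\}},\qquad z^{m+i}=(x^{m+i}-1)_+.$$

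The $i$-th displacement has norm $a_i$. If $m=0$ and $D>0$, we afterwards replace $z^0$ by $(D/a_1)x^1$. Then $d_0\le D$, and all tolerances are respected.

All entries of $z^k$ lie in $[0,2n]$, so

$$G_k\ge\int z^k\,d\nu\ge\frac{\|z^k\|^2}{2n}\ge\frac\mu2d_k^2.$$

Thus Assumption 1 holds. The $l$-th entry of $z^K$ is at least $\sum_{i\ge l}(\theta_i-1)$, and therefore

$$W_K\ge\int z^K\,d\nu\ge\sum_{i=1}^n(\theta_i-1)\frac{\bar a_i^2}4=\frac12\langle a,\bar a\rangle-\frac14|\bar a|^2=\frac14|\bar a|^2. \tag{19}$$

If $J=1$, then $L_K=0$. If $J\ge2$, take $n=J-1$. The tail sums of $\bar a$ dominate those of $a$, so Hardy's inequality for the reversed sequence gives $2L_K\le4|\bar a|^2$. Hence $W_K\ge L_K/8$.

The case not covered in Step 3 is $J=K<\lceil1/\mu\rceil$. Here $n=K$ is allowed, and $|\bar a|^2\ge(\sum_ia_i)^2/K\ge S_K^2/K$. So (19) gives $W_K\ge S_K^2/(4J)$. This completes the proof of (4), from which the second display of the theorem follows. ∎

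*Growth at every point.* By (17), $\int w_t\,d\nu=-\frac12\frac d{dt}\|w_t\|^2\ge\omega\|w_t\|^2$. In Step 4, $\int z^k\,d\nu\ge\frac\mu2\|z^k\|^2\ge\omega\|z^k\|^2$. Replacing $g$ by the larger convex function $\max\{g,\omega\|\cdot\|^2\}$ thus preserves its values at all $z^k$, and hence preserves the runs. The new objective satisfies $F(x,z)\ge\frac12\log(1+\mu)\|z\|^2$ everywhere.

### B.4 Proof of Proposition 1

Write $\rho_\alpha=(1+\alpha)/(\mu+\frac1{1+\alpha})$. This shows that $\rho_\alpha\ge(1+\alpha)\rho$, and that $\rho_\alpha<1$ implies $\alpha<\mu$.

**Step 1: Distances.** Young's inequality gives

$$(d-v)_+^2\ge\frac{d^2}{1+\alpha}-\frac{v^2}\alpha,\qquad(d+u)^2\le(1+\alpha)d^2+\frac{1+\alpha}\alpha u^2.$$

Let $V_k=\frac12(\mu+\frac1{1+\alpha})d_k^2$. Then (12) yields $V_k\le\rho_\alpha V_{k-1}+\frac{1+\alpha}\alpha\Delta_k$, and Assumption 1 gives $V_0\le\Phi_0$. Hence $V_m\le\Psi_m$, that is,

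$$\tfrac{1+\alpha}2d_m^2\le\rho_\alpha\Psi_m\qquad(m\ge0).$$

**Step 2: The final window.** Let $m=K-j$, $N=2j-1$ and $E=(2\sum_{k=m+1}^K\Delta_k)^{1/2}$. Apply (14) with $c_i=\epsilon_i+d_m/N$. Since $E^2=|\epsilon|^2+v_K^2$,

$$2G_K\le v_K^2+\Bigl(\frac{d_m}{\sqrt N}+|\epsilon|\Bigr)^2\le\Bigl(\frac{d_m}{\sqrt N}+E\Bigr)^2\le\Bigl(\frac1N+\alpha\Bigr)\Bigl(d_m^2+\frac{E^2}\alpha\Bigr).$$

On the other hand, Step 1 gives

$$\Psi_K=\rho_\alpha^j\Psi_m+\frac{1+\alpha}\alpha\sum_{k=m+1}^K\rho_\alpha^{K-k}\Delta_k\ge\rho_\alpha^{j-1}\,\frac{1+\alpha}2\Bigl(d_m^2+\frac{E^2}\alpha\Bigr).$$

Thus $G_K\le\kappa\Psi_K$. The choice $j=1$ shows $\kappa\le1$. The choice $j=J$ shows $\kappa\le e(\alpha+1/J)\le e(2\mu+1/K)$.

**Step 3: Constant errors.** With $t=\alpha/(1+\alpha)$, we have $\lim_K\Psi_K=\Delta/(t(1-\rho_\alpha))$ and

$$t(1-\rho_\alpha)=t\,\frac{\mu-t-\alpha}{1+\mu-t}\le t(\mu-2t)\le\frac{\mu^2}8.$$

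This proves the last claim. ∎

### B.5 Proof of Theorem 2

We first bound the distances (Step 1). We then bound the partially minimized gap

$$H_k:=\inf_xF(x,z^k)-F^*$$

in two cases (Steps 2 and 3), return to $G_k$ (Step 4), and give the extremal run (Step 5). Throughout, $\sigma=u+v$.

**Step 1: The limiting radius.** Let $\psi(r)=\frac12(r+u)^2+h_v(r)$. Thus

$$\psi(r)=\tfrac12(r+u)^2+\zeta\quad(r\le v),\qquad\psi(r)=\sigma r+\xi\quad(r\ge v).$$

The ratio $\psi(r)/r^2$ decreases strictly from $\infty$ to $0$. Equation (5) reads $\psi(R)=\mu R^2/2$, so it has a unique positive solution, and $\Gamma=\psi(R)$. For $\mu\le2$, the positive root of $\mu r^2/2=\sigma r+\xi$ is at least $2\sigma/\mu\ge v$. It is therefore $R$, which proves (6).

Let $R_0=\max\{D,R\}$, and define $R_k\ge0$ by

$$\mu R_k^2+(R_k-v)_+^2=(R_{k-1}+u)^2+v^2.$$

Both sides increase strictly in their arguments, so (12) gives $d_k\le R_k$. Since $\psi(r)\le\mu r^2/2$ for $r\ge R$, induction gives $R\le R_k\le R_{k-1}$. The limit solves (5), so $R_k\downarrow R$.

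By (11),

$$0\le H_k\le G_k\le\tfrac12(R_{k-1}+u)^2+\zeta\qquad(k\ge1). \tag{20}$$

If $R<v$, the right side tends to $\Gamma$, and the upper bound is proved.

Assume now that $R\ge v$. Fix $r>R$, and consider only $k$ so large that $R_{k-1}<r$. Given $\theta\in[0,1]$, form the convex combination of a minimizer with $\|B(z^{k-1}-z^*)\|\le r$, with weight $\theta$, and a point $(\hat x,z^{k-1})$ that nearly attains $H_{k-1}$. For any $\eta'>0$, this produces a comparison point with

$$\|B(z^{k-1}-z')\|\le\theta r,\qquad F(x',z')-F^*\le(1-\theta)H_{k-1}+\eta'. \tag{21}$$

We let $\eta'\to0$ after each use.

**Step 2: The case $r\ge\sigma$.** Use (21) with $\theta=\sigma/r$. In the $x$-update, pass from radius $\sigma$ to radius $u$. In the $z$-update, pass from radius $u$ to radius $0$. Each move costs $\sigma^2/2$, and the resulting point has second block $z^k$. Hence $H_k\le(1-\sigma/r)H_{k-1}+\sigma^2$, or equivalently,

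$$H_k-\sigma r\le(1-\sigma/r)(H_{k-1}-\sigma r). \tag{22}$$

**Step 3: The case $v<r<\sigma$.** We show that $H_k\le\sigma r$. By strict convexity of the squared norm, the residual $\delta=Ax^*+Bz^*$ is the same for all minimizers. Let $Y$ be the closure of the convex set $\{Bz^*:(x^*,z^*)\in Z^*\}$. For $y\in Y$, put

$$a=\delta-Ax^k-y,\qquad b_-=Bz^{k-1}-y,\qquad b=Bz^k-y.$$

If $y=Bz^*$, then $a=-A(x^k-x^*)$. Apply (8) to the $x$-update with comparison point $(x^*,z^*)$ and parameter $\lambda$. Then apply it to the $z$-update with comparison point $(x^*+\lambda(x^k-x^*),z^*)$ and parameter $1$. Adding the two inequalities gives

$$H_k\le\Bigl\{\lambda\bigl[\langle a,b_-\rangle+h_u(\|a\|)\bigr]-\tfrac{\lambda(1-\lambda)}2\|a\|^2\Bigr\}+\Bigl\{(1-\lambda)\langle a,b\rangle+h_v(\|b\|)\Bigr\}. \tag{23}$$

By continuity, (23) holds for all $y\in Y$ and $\lambda\in[0,1]$.

Let $y$ be the projection of $\delta-Ax^k$ onto $Y$. Then $\langle a,y'-y\rangle\le0$ for all $y'\in Y$. Since $d_i$ is the distance from $Bz^i$ to $Y$, we get

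$$\langle a,b_-\rangle\le r\|a\|,\qquad\langle a,b\rangle\le d_k\|a\|,\qquad\|b\|\ge d_k.$$

Choose $\lambda=0$ if $\|a\|\le u$, and $\lambda=1-u/\|a\|$ otherwise. The first brace in (23) is zero in the former case and at most $r^2/2$ in the latter, by (9). In both cases, the second brace is at most $ud_k+h_v(d_k)$.

The function $s\mapsto us+h_v(s)$ is nondecreasing on $[0,\sigma]$, and $d_k\le r<\sigma$. So the second brace is at most $ur+h_v(r)=\sigma r-r^2/2$. This proves $H_k\le\sigma r$.

**Step 4: Return to the gap.** By (20) and Steps 2 and 3, $H_k\le\sigma r+o(1)$ as $k\to\infty$, uniformly over all runs with $d_0\le D$. Use (21) with $\theta=v/r$, and pass from radius $v$ to radius $0$ in the $x$-update. Together with (3), this gives

$$G_k\le(1-v/r)H_{k-1}+\tfrac12\sigma^2+\tfrac12v^2\le\sigma r+\tfrac12u^2+o(1)=\psi(r)+o(1).$$

Letting $r\downarrow R$ proves the upper bound.

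**Step 5: Attainment.** On $\mathbb R\times\mathbb R$, let $F(x,z)=\frac12(x-z)^2+c|z|$, and set $x^k=R+u$ and $z^k=R$ for all $k$. The $x$-error is $u^2/2=\xi$.

If $R\ge v$, take $c=\sigma$. The exact $z$-update is $R-v\ge0$, so the $z$-error is $v^2/2$. The gap is $\sigma R+\xi$.

If $R<v$, take $c=u+(R^2+v^2)/(2R)\ge R+u$. The exact $z$-update is $0$, with value $\frac12(R+u)^2$. The gap is $\frac12(R+u)^2+\zeta$, so the $z$-error is again $\zeta$.

In both cases $G_k=\psi(R)=\frac\mu2d_k^2=\Gamma$. ∎

### B.6 Proof of Corollary 1

**Case i.** In the notation of Appendix B.2, $T_j^2\le eS_K^2$ for $j\le J$, so $L_K\le5S_K^2$. For fixed $\mu$, Theorem 1 therefore gives $W_K=\Theta(S_K^2)$. All claims follow from

$$S_K^2=\rho^K\Bigl(D/\tau+\sum_{k=1}^K\sqrt{\Delta_k/\rho^k}\Bigr)^2.$$

**Case ii.** For $s>0$, replace $F$ by $s^2F(\cdot/s,\cdot/s)$ and multiply the iterates by $s$. This preserves the form (1) and the constant $\mu$. It multiplies distances by $s$, and gaps and tolerances by $s^2$.

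For the lower bound, scale the extremal run of Theorem 2 by $s=K^{-p/2}$. It meets all tolerances up to iteration $K$ and has gap $\Gamma K^{-p}$. For large $K$, its initial distance is at most $D$.

For the upper bound, (13) gives $d_k\le D'k^{-p/2}$ for $k\ge1$, with $D'$ independent of the run. Given $\eta>0$, take $K_0$ from Theorem 2 for $D'$ and $\eta$. For $K>K_0$, restart the run at $m=K-K_0$ and scale it by $m^{p/2}$. Theorem 2 then gives $G_K\le(\Gamma+\eta)(K-K_0)^{-p}$.

**Case iii.** Put $\sigma=2\sqrt\Delta$, so that $u_k+v_k\le\sigma$ for large $k$. By (13), $\bar d=\limsup_kd_k$ is finite. If $\bar d>\sigma$, then (12), along a subsequence with $d_k\to\bar d$, gives $\frac\mu2\bar d^2\le\sigma\bar d+\Delta$. Since $\mu\le2$, in either case

$$\bar d\le\bar R:=2\sigma/\mu+\Delta/\sigma,\qquad\bar R\ge\sigma.$$

For $r>\bar R$ and large $k$, repeat Step 2 of Appendix B.5 with the radii $\sigma,u_k,0$. The costs are $\sigma^2/2$ and $(u_k+v_k)^2/2\le\sigma^2/2$, so (22) holds. Therefore

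$$\limsup_kH_k\le\sigma\bar R=8\Delta/\mu+\Delta.$$

By (3), $G_k\le H_{k-1}+\Delta_k$, which gives the upper bound. The lower bound follows from Theorem 2 and (6) with $\xi=\zeta=\Delta/2$.

**Case iv.** Let $\omega=\frac12\log(1+\mu)$ and $T=\frac12+\frac1{2\omega}\in[1,1/\omega]$. The denominator in the statement equals $Q:=\frac\omega2e^{1+\omega}\rho^KD^2$.

For the lower bound, use the curve of Appendix B.3 with $\gamma=De^{\omega(T-K)}$. Take $z^k=w_{T-K+k}$, and $x^k=z^{k-1}$ for $k\ge1$. By (17), $e^{\omega t}\|w_t\|$ is nonincreasing and at most $\gamma$. Hence $d_0\le D$ and $\|x^k\|^2\ge(1+\mu)\|z^k\|^2$, which by (16) is Assumption 1. The final gap is

$$G_K=\frac{\gamma^2}2\Bigl[\Bigl(\frac{1+\omega}2\Bigr)^2-\Bigl(\frac{1-\omega}2\Bigr)^2\Bigr]=\frac{\gamma^2\omega}2=Q.$$

For the upper bound, let $j=\lceil T\rceil$. Since $\log(1+\mu)\ge2\mu/(2+\mu)$, we have $T\le1+1/\mu$, and so $j\le K$. Apply (14) with $m=K-j$ and $c_i=d_m/(2j-1)$, and use $d_m^2\le\rho^mD^2$. With $t=2\omega(j-T)\in[0,\mu]$, this gives

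$$W_K\le\frac{\rho^{K-j}D^2}{4j-2}=Q\,\frac{e^t}{1+t}\le Q\,e^{t^2/2}\le Q\,e^{\mu^2/2}.$$

This completes the proof. ∎

## C Analysis of the learned scheme

### C.1 Proof of Corollary 2

Apply Theorem 1 to each realization, with $D=d_0$ and the actual errors. The upper bound is a nonnegative combination of terms $(b_0d_0+\sum_kb_k\sqrt{\Delta_k})^2$ with deterministic coefficients $b_k\ge0$. By Minkowski's inequality,

$$\mathbb E\Bigl(b_0d_0+\sum_kb_k\sqrt{\Delta_k}\Bigr)^2\le\Bigl(b_0\sqrt{\mathbb E\,d_0^2}+\sum_kb_k\sqrt{\mathbb E\,\Delta_k}\Bigr)^2.$$

This proves the first claim.

For the second, Proposition 1 gives $G_K\le\kappa\Psi_K$ for every instance and every choice of weights. The factor $\kappa$ depends only on $\mu$, $\alpha$ and $K$. Taking expectations and using (7) finishes the proof. ∎
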